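\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\pM}{^{({\rm M})}}
\newcommand{\pH}{^{({\rm H})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Unregistered Spectral Image Fusion: Adjacent Windows, Lossy Sensors, and Recoverability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a hyperspectral image (HSI) can be super-resolved using a multispectral image (MSI) that is not registered to it. The existing guarantee, due to Song, Shrestha, and Fu, matches distributions of single abundance patches. It needs sufficiently diverse materials, an invertible hyperspectral sensor, equal patch distributions in the two images, and infinitely many samples. We observe that randomly rotated single patches leave a quarter-turn ambiguity, whatever the number of materials. We then show that two adjacent windows suffice, provided that the images share a generic smooth interaction between neighboring patches. The diversity condition is dropped, the patch distributions may differ, and uniqueness holds among all measurable translators. For compact patch sets, we give an unsupervised loss whose excess value is bounded above and below by constant multiples of the supervised mean squared error, uniformly over all sensors. Minimizing it attains the Bayes error up to a constant factor when the sensor loses information, a case that the earlier work left open. A finite-sample oracle inequality is also established.
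\end{abstract}

\begin{IEEEkeywords}
Unregistered image fusion, hyperspectral imaging, unpaired translation, rigidity, recoverability
\end{IEEEkeywords}

\section{Introduction}
An HSI resolves spectra finely and space coarsely, and an MSI does the reverse. \emph{Hyperspectral-multispectral fusion} (HMF) combines the two. For co-registered images, tensor models explain when the \emph{super-resolution image} (SRI) can be recovered \cite{kanatsoulis,ding}. Song, Shrestha, and Fu \cite{song} gave the first guarantees for unregistered images. They unmix both images and then learn a translator from low-resolution to high-resolution abundance patches by distribution matching. The second stage, \emph{hyperspectral super-resolution} (HSR), is justified by \cite[Theorem 2]{song}, which is the result that we improve.

\noindent\textbf{Challenges.} Three issues limit that theorem.

\noindent(i) \emph{Diversity.} It assumes \emph{sufficiently diverse abundances} (SDA). As we will see, its hypotheses cannot all hold for randomly rotated patches of an actual image, apart from a degenerate case.

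\noindent(ii) \emph{Invertibility.} The low-resolution patch must determine the high-resolution one. The conclusion of \cite{song} poses the approximately invertible case as future work.

\noindent(iii) \emph{Exact matching.} Both images must have the same latent patch distribution, even though their regions differ, and the sample sizes must be infinite.

\medskip
\noindent\textbf{Contributions.} We use information that is present in each image without any registration, namely, which patches are neighbors.

\noindent$\bullet$ \emph{Recoverability Without Diversity.} Single-window distributions do not determine the translator (Proposition~\ref{prop:one}). Two adjacent windows do, for almost every interaction between neighbors (Theorems~\ref{thm:exact} and~\ref{thm:generic}). This holds for any number of materials, any latent dimension, and arbitrary atomless patch distributions, which may differ between the images.

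\noindent$\bullet$ \emph{Recoverability Without Invertibility.} The excess of the proposed loss is equivalent to the reconstruction error, with constants that do not depend on the sensor or the translator (Theorem~\ref{thm:robust}). Its minimizers are therefore Bayes optimal up to a constant factor. With $T$ HSI samples and a finite class of translators, the sampling term is $O(1/T)$ (Theorem~\ref{thm:sample}).

These gains require a new learning criterion and a model for adjacent windows, on which \cite{song} makes no assumption. Proposition~\ref{prop:one} shows that some information beyond single-window distributions is necessary.

\smallskip
\noindent\textbf{Notation.} The symbols $\|\cdot\|$, $\circ$, and $\nabla_1$ denote the Euclidean (Frobenius) norm, the outer product, and the gradient in the first argument. For functions, $(a\otimes b)(x,y)=a(x)b(y)$. All sets and maps are Borel.

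\section{Background and Problem Statement}
\subsection{Unregistered HMF}
Under the linear mixture model, the SRI over the HSI region is $\sum_{r=1}^R\widetilde{\bm S}_r\pH\circ\bm c_r\pH$, where $\bm c_r\pH$ is the spectrum of material $r$ and $\widetilde{\bm S}_r\pH$ is its high-resolution abundance map. As in \cite[Theorem 2]{song}, we assume that unmixing has returned the spectra, the HSI abundances, and the MSI abundances.

A square window of side $D$ is specified by its center $\bm w\sim p(\bm w)$ and a uniform angle $\theta$. In \cite[Assumption 4]{song}, material $r$ has a latent vector $z_r\in\R^d$ in this window. Its high- and low-resolution patches are
\begin{equation}\label{eq:source}
m_r=\bm g\pM(z_r),\qquad h_r=\bm g\pH(z_r),
\end{equation}
where $\bm g\pM$ and $\bm g\pH$ are homeomorphisms. The target is the map $\bm f^\star$ with $\bm f^\star(h_r)=m_r$.

We stack the materials as $m=(m_1,\ldots,m_R)$ and $h=(h_1,\ldots,h_R)$. A \emph{translator} is a map $F$ from stacks $h$ to stacks $m$. The choice $F=(\bm f,\ldots,\bm f)$ of \cite{song} is a special case, and $F^\star=(\bm f^\star,\ldots,\bm f^\star)$. The error of $F$ over the HSI region is
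\[
\cE(F)=\E\|F(h)-m\|^2 .
\]
The reconstructed SRI patch $\sum_rF_r(h)\circ\bm c_r\pH$ has mean squared error at most $\|\bm C\|_2^2\,\cE(F)$, where $\bm C=[\bm c_1\pH,\ldots,\bm c_R\pH]$. It thus suffices to control $\cE$.

\subsection{Existing Recoverability Results}
The criterion of \cite{song} seeks one $\bm f$ such that $\bm f(h_r)$ and $m_r$ have the same law for every $r$. Its analysis builds on \cite{shrestha24}, and SDA requires that any two disjoint connected open sets get different probabilities from some material. Botvinick-Greenhouse and Yang \cite{botvinick} showed that more than $2d+1$ generic densities determine a diffeomorphism. Here that would mean $R>2d+1$, whereas the experiments of \cite{song} have $R\le5$. Shrestha \emph{et al.} \cite{shrestha26} use a sparse Jacobian and one aligned sample instead. Syrota \emph{et al.} \cite{syrota} proved generic uniqueness of the Gromov--Wasserstein alignment of two representations with a common metric and a common distribution, and consistency without a rate. All of these results concern an invertible ground-truth map.

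Matching the statistics of neighboring symbols is a known approach to unpaired sequence labeling over finite alphabets \cite{liu}; see \cite{yang} for error bounds. Our criterion adapts this idea to continuous patches.

\subsection{Challenges}
Let $\varrho$ rotate a pixel array by a quarter turn. When patches are read off an abundance map, turning the window by $90^\circ$ turns the patch:
\begin{equation}\label{eq:turn}
m(\bm w,\theta+90^\circ)=\varrho\, m(\bm w,\theta).
\end{equation}

\begin{Proposition}[One Window Is Insufficient]\label{prop:one}
Assume \eqref{eq:source} and \eqref{eq:turn}, with $\theta$ uniform and independent of $\bm w$. Then $\varrho F^\star(h)$ and $m$ have the same law. Moreover, any translator chosen from the laws of $m$ and $h$ alone has error at least $\frac14\E\|m-\varrho m\|^2$ for one of two invertible sensors.
\end{Proposition}
\begin{IEEEproof}
Since $\theta+90^\circ$ is uniform, $\varrho m$ and $m$ have the same law. This is the first claim. The sensors $h=(F^\star)^{-1}(m)$ and $h=(F^\star)^{-1}(\varrho^{-1}m)$ then yield the same law of $h$. Their correct translators are $F^\star$ and $\varrho F^\star$, and the triangle inequality in $L^2$ gives the bound.
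\end{IEEEproof}

Thus $\varrho\bm f^\star$ is a continuous bijective solution of the criterion in \cite{song}. Unless almost every patch is quarter-turn symmetric, the hypotheses of \cite[Theorem 2]{song} are incompatible with \eqref{eq:turn}. More materials do not help.

\subsection{Problem Statement of This Work}
Draw $(\bm w,\theta)$ as before, and let $\bm e_\theta$ be the unit vector at angle $\theta$. Take the two back-to-back windows
\[
\big(\bm w+\tfrac D2\bm e_\theta,\ \theta\big),\qquad \big(\bm w-\tfrac D2\bm e_\theta,\ \theta+180^\circ\big).
\]
Adding $180^\circ$ to $\theta$ exchanges them, so their joint law is symmetric. When $p(\bm w)>0$, the law of either window has the same null sets as the window law of \cite{song}. Such pairs are sampled from each image separately.

\begin{Assumption}[Adjacent-Window Model]\label{ass:model}
The MSI stacks form a set $\cM=g(\cZ)$, where $\cZ\subseteq\R^n$ and $g$ is a homeomorphism. In the MSI and HSI regions, the latent vectors of adjacent windows have laws
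\begin{equation}\label{eq:model}
P\pM\propto k(z,z')\,\nu\pM(dz)\,\nu\pM(dz'),\qquad
P\pH\propto k(z,z')\,\nu\pH(dz)\,\nu\pH(dz').
\end{equation}
Here $\nu\pM$ and $\nu\pH$ are atomless probability measures on $\cZ$, and $\nu\pM$ has full support. The \emph{interaction} $k\in C^2(\R^n\times\R^n)$ is symmetric and is positive on $\cZ\times\cZ$.

The MSI shows $(g(z),g(z'))$. The HSI shows $(h,h')$, which are independent given $(z,z')$, with laws ${\sf K}(z,\cdot)$ and ${\sf K}(z',\cdot)$. The \emph{sensor} ${\sf K}$ is an arbitrary Markov kernel. The target is $m=g(z)$.
\end{Assumption}

None of $k$, $g$, ${\sf K}$, $\nu\pM$, $\nu\pH$ is known. The model \eqref{eq:source} corresponds to $z=(z_1,\ldots,z_R)$, $\nu\pH=\nu\pM$, and a deterministic injective sensor. Assumption~\ref{ass:model} also admits block averaging followed by independent pixel noise. Since the measures may be singular, the sum-to-one constraint is simply part of $\cZ$. No low-dimensional structure is required, as one may take $z=m$.

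\section{HSR via Adjacent-Window Learning}
\subsection{Problem Formulation for HSR}
Let $(m^1,m^2)$ and $(m^3,m^4)$ be independent adjacent pairs. Exchange $m^2$ and $m^4$ with probability $1/2$. Writing $k_{ij}=k(g^{-1}(m^i),g^{-1}(m^j))$, the posterior probability of no exchange is
\begin{equation}\label{eq:critic}
s(m^1,m^2,m^3,m^4)=\frac{k_{12}k_{34}}{k_{12}k_{34}+k_{14}k_{32}} .
\end{equation}
The base measure cancels, so both regions have the same \emph{critic} $s$. The MSI pair law determines $s$ almost everywhere, and hence on all of $\cM^4$ by continuity.

We freeze the critic and ask that it recognize translated HSI neighbors as neighbors. For independent adjacent HSI pairs $(h^1,h^2)$ and $(h^3,h^4)$, the criterion is
\begin{equation}\label{eq:loss}
\boxed{\ \min_F\ \cL(F)=\E\Big[1-s\big(F(h^1),F(h^2),F(h^3),F(h^4)\big)\Big]^2\ }
\end{equation}
over translators with values in $\cM$. Eliminating marginals by such an exchange is the device of pairwise pseudolikelihood \cite{liang}. Classifying true against permuted neighbors is permutation-contrastive learning \cite{hyvarinen}.

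Let $\bm h=(h^1,\ldots,h^4)$, let $\bm m$ be the four unobserved targets, and let $F(\bm h)$ be the four translations. The number $\cL_0=\E[1-s(\bm m)]^2$ depends on neither $F$ nor ${\sf K}$. Call $\widetilde s:\cM^4\to[0,1]$ \emph{admissible} if exchanging its second and fourth arguments turns it into $1-\widetilde s$. The critic $s$ is admissible.

\begin{Lemma}\label{lem:identity}
Under Assumption~\ref{ass:model}, every admissible $\widetilde s$ and every $F$ satisfy
\[
\E[1-\widetilde s(F(\bm h))]^2-\cL_0=\E\big[\widetilde s(F(\bm h))-s(\bm m)\big]^2 .
\]
\end{Lemma}

Hence $\cL(F)-\cL_0$ measures how much $F$ distorts the cross ratios of $k$. It is a distortion of Gromov--Wasserstein type \cite{memoli}, evaluated at the unobserved coupling of $m$ and $F(h)$. It remains to show that small distortion forces small displacement.

\subsection{Rigidity and Recoverability}
\begin{Def}[Rigid Interaction]\label{def:rigid}
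Let $J=4n+4$ and $\mathcal Y\subseteq\cZ$. We consider the following conditions on $k$.

\noindent{\rm(R1)} There are no distinct $x_1,\ldots,x_J\in\cZ$, points $\widehat x_1,\ldots,\widehat x_J\in\cZ\setminus\{x_1,\ldots,x_J\}$, and $\alpha_i>0$ such that
\[
k(\widehat x_i,\widehat x_j)=\alpha_i\alpha_jk(x_i,x_j),\quad\forall i<j.
\]
{\rm(R2)} There are no distinct $x_1,\ldots,x_J\in\cZ$, nonzero $v_i\in\R^n$, and $\alpha_i\in\R$ such that
\[
v_i^\top\nabla_1k(x_i,x_j)+v_j^\top\nabla_1k(x_j,x_i)=(\alpha_i+\alpha_j)k(x_i,x_j),\quad\forall i<j.
\]
{\rm(R3)} For all $x\ne\widehat x$ in $\cZ$, $v\neq0$, and $\alpha\in\R$, neither $k(\widehat x,\cdot)-\alpha k(x,\cdot)$ nor $v^\top\nabla_1k(x,\cdot)-\alpha k(x,\cdot)$ vanishes identically on $\mathcal Y$.
\end{Def}

Condition (R1) says that $J$ patches cannot all be moved while their cross ratios stay fixed, and (R2) is its infinitesimal version. Condition (R3) says that neighbors in $\mathcal Y$ distinguish any two patches. Exact recovery needs only (R1).

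\begin{Theorem}[HSR Recoverability]\label{thm:exact}
Under Assumption~\ref{ass:model} and {\rm(R1)}, every translator satisfies $\cL(F)\ge\cL_0$, with equality if and only if $F(h)=m$ almost surely. In particular:
\begin{enumerate}
\item[(a)] If some $F^\star$ satisfies $F^\star(h)=m$ almost surely, then every minimizer $\widehat F$ of \eqref{eq:loss} equals $F^\star$ almost everywhere, and
\[
\sum_{r=1}^R\widehat F_r(h)\circ\bm c_r\pH=\sum_{r=1}^Rm_r\circ\bm c_r\pH\quad\text{almost surely}.
\]
\item[(b)] If $\nu\pH=\nu\pM$ and $(F(h),F(h'))$ has the law of an adjacent MSI pair, then $F(h)=m$ almost surely.
\end{enumerate}
\end{Theorem}

Part (a) is the conclusion of \cite[Theorem 2]{song}, obtained without SDA or equal patch laws. A continuous $\widehat F$ agrees with a continuous $F^\star$ on the whole support. Part (b) shows that, under \eqref{eq:source} with equal laws, one may also keep adversarial learning and show the discriminator two adjacent stacks. Indeed, the population adversarial loss is minimized exactly when the two laws agree \cite[Theorem 1]{goodfellow}.

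We next show that rigidity is typical. Call a sequence $(b_i)\subset C^2(\R^n)$ \emph{interpolating} if its finite linear combinations attain arbitrary values and gradients on any finite set of points. The monomials are an example.

\begin{Theorem}[Generic Rigidity]\label{thm:generic}
Let $(b_i)$ be interpolating, let $k_0\in C^2(\R^n\times\R^n)$ be symmetric, and fix an infinite set $\mathcal Y\subseteq\cZ$. Suppose that
\begin{equation}\label{eq:series}
k=k_0+\sum_{i\le j}\xi_{ij}\,(b_i\otimes b_j+b_j\otimes b_i),
\end{equation}
where the $\xi_{ij}$ are independent and have densities, and the series almost surely converges in $C^2$ on compact sets. Then {\rm(R1)--(R3)} hold almost surely.
\end{Theorem}

The proof counts equations and unknowns, in the manner of the embedding theorems of \cite{sauer}. The coefficients may be arbitrarily small. Since (R1) does not involve $\nu\pM$, $\nu\pH$, or ${\sf K}$, one null set serves for all of them in Theorem~\ref{thm:exact}.

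\begin{Remark}[Arbitrary Patch Laws]\label{rem:marginal}
Let $\mu$ be any atomless law with compact support $\cZ$. The monomials minus their $\mu$-means are interpolating (Appendix~\ref{app:example}). Take $k_0>0$ with $\int k_0(\cdot,y)\mu(dy)=1$, for example $k_0=1$, and small coefficients in \eqref{eq:series}. Then $k(z,z')\mu(dz)\mu(dz')$ is a pair law with marginal exactly $\mu$, and $k$ is almost surely rigid. So no further condition on the single-window law is hidden in Definition~\ref{def:rigid}. It may be quarter-turn invariant, and all materials may have the same distribution.
\end{Remark}

Like \cite[Assumption 4]{song}, our model does not impose consistency between overlapping windows. Rigidity is nevertheless compatible with it.

\begin{Example}\label{ex:scene}
There is a random two-material scene, constant on small cells, whose point-sampled MSI patches satisfy \eqref{eq:turn} and whose adjacent pairs follow \eqref{eq:model} with a rigid interaction. It is constructed in Appendix~\ref{app:example}.
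\end{Example}

\subsection{Lossy Sensors and Robust Recoverability}
If the sensor loses information, no translator has an error below
\[
{\rm mmse}=\E\|m-\E[m\mid h]\|^2 ,
\]
even if unlimited registered training data are available. The unregistered criterion comes within a constant factor of this bound.

\begin{Theorem}[Robust HSR Recoverability]\label{thm:robust}
Suppose that Assumption~\ref{ass:model} holds, that $\cZ$ is compact, and that $g$ is bi-Lipschitz. Let $\nu$ be an atomless law on $\cZ$, and assume {\rm(R1)--(R3)} with $\mathcal Y={\rm supp}\,\nu$. Then there are constants $0<c\le C$ and a weak neighborhood $\mathcal N$ of $\nu$, depending only on $(k,\cZ,g,\nu)$, such that
\begin{equation}\label{eq:equiv}
c\,\cE(F)\ \le\ \cL(F)-\cL_0\ \le\ C\,\cE(F)
\end{equation}
for all $\nu\pH\in\mathcal N$, all sensors, and all translators with values in $\cM$. Consequently, if $\widehat F$ minimizes $\cL$ to within $\epsilon$ over a class $\cF$, then
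\begin{equation}\label{eq:oracle}
\cE(\widehat F)\le\frac Cc\inf_{F\in\cF}\cE(F)+\frac\epsilon c .
\end{equation}
When $\cF$ consists of all translators into $\cM$, this gives ${\rm mmse}\le\cE(\widehat F)\le(2C/c)\,{\rm mmse}+\epsilon/c$.
\end{Theorem}

One may always take $\nu=\nu\pH$. The neighborhood matters for approximately invertible models. Suppose that the patch law converges to an atomless law $\nu$ on a manifold where a fixed blur is injective. The constants then stay bounded while the information loss shrinks. By comparison, \cite[Theorem 3]{song} relaxes SDA but still requires an invertible sensor.

For the proof, we linearize the distortion in the displacement $F(h)-m$. The systematic part of the displacement is detected by (R2), and its oscillating part by (R3). Condition (R1) excludes distant solutions.

\begin{Remark}[The Factor Cannot Be One]
Let $b(z)$ be a nonconstant pixel of $m$ minus its mean, so that $|b|\le1$. Consider the two one-bit sensors with ${\sf Pr}(h=1\mid z)=(1\pm b(z))/2$. They give the same law of $(h,h')$. Their Bayes estimates $\E[m\mid h=1]=\E m\pm\E[bm]$ differ. Hence no method that sees only the pair laws attains ${\rm mmse}$ for both.
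\end{Remark}

Finally, we allow finitely many HSI samples and an inexact critic. The critic error may come from estimation on the MSI or from a difference between the interactions of the two regions.

\begin{Theorem}[Finite-Sample Recoverability]\label{thm:sample}
In the setting of Theorem~\ref{thm:robust}, fix an admissible $\widetilde s$ with $\sup_{\cM^4}|\widetilde s-s|\le\tau$ and a finite class $\cF$ of translators into $\cM$. Let $\bm h_1,\ldots,\bm h_T$ be independent copies of $\bm h$, and let $\widehat F$ minimize $\sum_t[1-\widetilde s(F(\bm h_t))]^2$ over $\cF$. With probability at least $1-\delta$,
\[
c\,\cE(\widehat F)\le12\,C\min_{F\in\cF}\cE(F)+14\tau^2+\frac{48\log(2|\cF|/\delta)}{T}.
\]
\end{Theorem}

\section{Conclusion}
Randomly rotated single patches do not determine the super-resolution map, while pairs of adjacent patches generically do. The resulting guarantee needs no diversity among materials, allows different patch laws in the two regions, and extends to arbitrary lossy sensors with an error of optimal order.

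The analysis has limitations. It assumes successful unmixing, a shared smooth positive interaction, and sensor noise that is independent across the two windows. Genericity is proved among interactions, not among all physical scenes. The constant $c$ comes from a compactness argument and is not explicit. We have not bounded $\tau$ in terms of the MSI sample size, analyzed an optimization algorithm, or run experiments.

\appendices

\section{Proof of Lemma~\ref{lem:identity}}
The joint law of $(z^i,h^i)_{i=1}^4$ is
\begin{equation}\label{eq:Q}
Q\ \propto\ k_{12}k_{34}\prod_{i=1}^4\nu\pH(dz^i)\,{\sf K}(z^i,dh^i).
\end{equation}
Put $a=\widetilde s(F(\bm h))$ and $b=s(\bm m)$. Then
\[
(1-a)^2-(1-b)^2=(a-b)^2+2(b-a)(1-b).
\]
Exchange the indices $2$ and $4$. The product measure in \eqref{eq:Q} is unchanged, and so is
\[
(1-b)k_{12}k_{34}=\frac{k_{12}k_{34}k_{14}k_{32}}{k_{12}k_{34}+k_{14}k_{32}}.
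\]
The factor $b-a$ changes sign. The bounded term $(b-a)(1-b)$ therefore has $Q$-mean zero. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}
Write $U=\log k$ on $\cZ\times\cZ$. For $u=(z,\widehat z)$ and $u'=(z',\widehat z')$ in $\cZ\times\cZ$, let
\[
\Delta(u,u')=U(\widehat z,\widehat z')-U(z,z').
\]
For a probability measure $\pi$ on $\cZ\times\cZ$, abbreviate $\Delta_{ij}=\Delta(u^i,u^j)$ and define
\[
\cD(\pi)=\int(\Delta_{12}+\Delta_{34}-\Delta_{14}-\Delta_{32})^2\,d\pi^{\otimes4}\in[0,\infty].
\]

\begin{Lemma}\label{lem:zero}
Assume {\rm(R1)}. If the first marginal of $\pi$ is atomless and $\cD(\pi)=0$, then $\widehat z=z$ holds $\pi$-almost surely.
\end{Lemma}
\begin{IEEEproof}
By Fubini's theorem, we can fix $u^3,u^4$ so that the integrand vanishes for almost all $(u^1,u^2)$. Thus $\Delta(u,u')=a_1(u)+a_2(u')$ almost everywhere. Since $\Delta$ is symmetric, $\Delta(u,u')=a(u)+a(u')$ almost everywhere, with $a=(a_1+a_2)/2$.

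Draw $u^1,\ldots,u^J$ independently from $\pi$. Almost surely this identity holds for all $i<j$. Because $z^i$ is atomless and independent of $u^j$ for $j\neq i$, we also have $z^i\ne z^j$ and $z^i\ne\widehat z^j$ for $i\ne j$ almost surely. If $\pi(\widehat z\ne z)>0$, then with positive probability $\widehat z^i\ne z^i$ for every $i$. Taking $\alpha_i=e^{a(u^i)}$ contradicts (R1).
\end{IEEEproof}

Given $F$, let $\pi_F$ be the law of $(z,g^{-1}(F(h)))$ under $\nu\pH(dz){\sf K}(z,dh)$. By \eqref{eq:critic}, $s$ is the logistic function of $U_{12}+U_{34}-U_{14}-U_{32}$. The log-odds of $s(F(\bm h))$ and $s(\bm m)$ thus differ by
\begin{equation}\label{eq:logodds}
\Delta_{12}+\Delta_{34}-\Delta_{14}-\Delta_{32}.
\end{equation}
Since $k>0$, the measure $Q$ has the same null sets as the product measure in \eqref{eq:Q}. Lemma~\ref{lem:identity} now shows that $\cL(F)\ge\cL_0$, with equality exactly when $\cD(\pi_F)=0$. By Lemma~\ref{lem:zero}, this implies $F(h)=m$ almost surely. The converse is immediate.

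In (a), $F^\star$ attains $\cL_0$, so every minimizer does. In (b), matching forces $F(h)\in\cM$ almost surely. It also gives $F(\bm h)$ the law of two independent MSI pairs. This is the law of $\bm m$ because $\nu\pH=\nu\pM$, and so $\cL(F)=\cL_0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:generic}}
Enumerate the symmetric products in \eqref{eq:series} as $B_1,B_2,\ldots$, with coefficients $\xi_1,\xi_2,\ldots$. Their span contains $\beta\odot\gamma:=\beta\otimes\gamma+\gamma\otimes\beta$ for all $\beta,\gamma\in{\rm span}\{b_i\}$.

\textit{Step 1) A counting argument.} Let $\Omega\subseteq\R^q$ be open. For $\omega\in\Omega$, let $L_\omega:C^2(\R^{2n})\to\R^M$ be linear and continuous, with $\omega\mapsto L_\omega\phi$ of class $C^1$ for each $\phi$. Suppose that $M>q$ and that every $L_\omega$ maps ${\rm span}\{B_l\}$ onto $\R^M$. We claim that, almost surely, $L_\omega k\ne0$ for all $\omega$.

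For a set $I$ of $M$ indices, let $\Omega_I$ be the open set on which the matrix $A_I(\omega)=[L_\omega B_l]_{l\in I}$ is invertible. These countably many sets cover $\Omega$. Condition on the coefficients outside $I$, and write $k=k'+\sum_{l\in I}\xi_lB_l$. If $L_\omega k=0$ for some $\omega\in\Omega_I$, then
\[
\xi_I\in\{-A_I(\omega)^{-1}L_\omega k':\omega\in\Omega_I\}.
\]
This is a $C^1$ image of an open subset of $\R^q$, and so it is Lebesgue null in $\R^M$. The event is measurable because $\Omega_I$ is $\sigma$-compact. As $\xi_I$ has a density, the claim follows.

In the next steps we let all points range over $\R^n$, so that the parameter sets are open.

\textit{Step 2) Conditions {\rm(R1)} and {\rm(R2)}.} Each is a linear system in $k$ with
\[
M=J(J-1)/2=J(2n+\tfrac32)\ >\ q=J(2n+1).
\]
Only surjectivity needs checking.

For (R1), choose $\beta_i$ with $\beta_i(x_l)=\delta_{il}$ and $\beta_i(\widehat x_l)=0$ for all $l$. Then $\beta_i\odot\beta_j$ contributes $-\alpha_i\alpha_j\ne0$ to equation $(i,j)$, and zero to the others.

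For (R2), choose $\beta_j$ with $\beta_j(x_l)=\delta_{jl}$ and $\nabla\beta_j(x_l)=0$. Choose $\gamma_i$ with $\gamma_i(x_l)=0$ and $\nabla\gamma_i(x_l)=\delta_{il}v_i$. Then $\gamma_i\odot\beta_j$ contributes $\|v_i\|^2\neq0$ to equation $(i,j)$, and zero to the others.

\textit{Step 3) Condition {\rm(R3)}.} Fix $2n+4$ points of $\mathcal Y$. For any $x,\widehat x$, at least $M=2n+2$ of them differ from both. It suffices to treat each of the finitely many subsets $\{y_1,\ldots,y_M\}$, with $x$ and $\widehat x$ ranging outside it.

Let $\Lambda\phi=\phi(\widehat x)-\alpha\phi(x)$ in the first case, and $\Lambda\phi=v^\top\nabla\phi(x)-\alpha\phi(x)$ in the second. Either has $q=2n+1<M$ parameters. The equations are $\Lambda k(\cdot,y_l)=0$. Choose $\gamma$ with $\Lambda\gamma=1$ and $\gamma(y_l)=0$ for all $l$, and $\beta_j$ with $\beta_j(y_l)=\delta_{jl}$. Then $\Lambda(\gamma\odot\beta_j)(\cdot,y_l)=\delta_{jl}$, so Step 1 applies. \hfill$\blacksquare$

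\section{Proof of Theorem~\ref{thm:robust}}
Let $e(\pi)=\int\|\widehat z-z\|^2d\pi$. The main step is the following inequality.

\begin{Lemma}\label{lem:growth}
Under the hypotheses of Theorem~\ref{thm:robust}, there are $c_0>0$ and a weak neighborhood $\mathcal N$ of $\nu$ such that $\cD(\pi)\ge c_0\,e(\pi)$ for every $\pi$ on $\cZ\times\cZ$ whose first marginal is in $\mathcal N$.
\end{Lemma}

\begin{IEEEproof}
\textit{Step 1) Linearization.} Since $k$ is bounded away from zero on $\cZ\times\cZ$, there is a symmetric $U\in C^2(\R^{2n})$ that equals $\log k$ near $\cZ\times\cZ$. For $u=(z,\widehat z)$, put
\[
G(u,y)=\int_0^1\nabla_1U(z+\lambda(\widehat z-z),y)\,d\lambda .
\]
Then $U(\widehat z,y)-U(z,y)=(\widehat z-z)^\top G(u,y)$, and
\[
\Delta(u,u')=(\widehat z-z)^\top G(u,z')+(\widehat z'-z')^\top G(u',z)+\rho(u,u').
\]
Here $\rho=U(\widehat z,\widehat z')-U(\widehat z,z')-U(z,\widehat z')+U(z,z')$ is a mixed difference. Hence $|\rho|\le M_0\|\widehat z-z\|\|\widehat z'-z'\|$, where $M_0$ bounds the Hessian of $U$ on the convex hull of $\cZ\times\cZ$.

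Let $\pi$ have first marginal $\nu'$. Define
\begin{align*}
G_{\nu'}(u,y)&=G(u,y)-\textstyle\int G(u,y')\,\nu'(dy'),\\
A(u,y)&=(\widehat z-z)^\top G_{\nu'}(u,y),\qquad a(y)=\textstyle\int A(u,y)\,\pi(du),\\
S(u,u')&=A(u,z')-a(z')+A(u',z)-a(z).
\end{align*}
Let $\Pi$ be the orthogonal projection in $L^2(\pi\otimes\pi)$ onto functions with mean zero in each variable. Functions of one variable cancel in \eqref{eq:logodds}, and the four terms $(\Pi\Delta)_{ij}$ are orthogonal. Thus $\cD(\pi)=4\|\Pi\Delta\|^2$. Since $\Pi\Delta=S+\Pi\rho$,
\begin{equation}\label{eq:Sup}
\|S\|\le\tfrac12\sqrt{\cD(\pi)}+M_0\,e(\pi).
\end{equation}
Expanding the square and using $\int A(u,y)\nu'(dy)=0$ gives
\begin{equation}\label{eq:Sexp}
\|S\|^2=2\|A\|^2-2\|a\|^2+2X,\qquad X=\iint A(u,z')A(u',z)\,\pi(du)\pi(du').
\end{equation}
The norms of $A$ and $a$ are those of $L^2(\pi\otimes\nu')$ and $L^2(\nu')$.

\textit{Step 2) Separation.} Consider the compact set of $(u,v)$ with $u\in\cZ\times\cZ$, $\|v\|=1$, and $\widehat z-z=\|\widehat z-z\|v$. On it, the function
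\[
\int\big(v^\top G_\nu(u,y)\big)^2\nu(dy)
\]
is continuous. If it vanished, then $v^\top G(u,\cdot)$ would be constant on ${\rm supp}\,\nu$. For $\widehat z\ne z$, this makes $k(\widehat z,\cdot)/k(z,\cdot)$ constant there. For $\widehat z=z$, it makes $v^\top\nabla_1k(z,\cdot)/k(z,\cdot)$ constant there. Both contradict (R3).

The function is therefore at least $2\sigma$ for some $\sigma>0$. By uniform continuity of $G$, it stays above $\sigma$ when $\nu$ is replaced by a weakly close $\nu'$. For such $\nu'$,
\begin{equation}\label{eq:Alow}
\|A\|^2\ge\sigma\,e(\pi).
\end{equation}

\textit{Step 3) A limiting displacement field.} Suppose that the lemma is false. Then there are $\pi_t$ with first marginals $\nu_t\to\nu$ such that $e_t=e(\pi_t)>0$ and $\cD(\pi_t)/e_t\to0$. We use the subscript $t$ for the objects of Step 1.

Pass to a subsequence with $\pi_t\to\pi$ weakly. The functionals $\cD$ and $e$ are weakly continuous and $e_t$ is bounded, so $\cD(\pi)=0$. By Lemma~\ref{lem:zero}, $\pi$ is the law of $(z,z)$ with $z\sim\nu$. Hence $e_t\to0$, and \eqref{eq:Sup} gives
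\begin{equation}\label{eq:small}
\|S_t\|^2/e_t\to0 .
\end{equation}
The vector measures $\zeta_t(du)=e_t^{-1/2}(\widehat z-z)\,\pi_t(du)$ have total variation at most one. Along a further subsequence, they converge weakly to some $\zeta$. For continuous $\psi:\cZ\times\cZ\to\R^n$, the Cauchy--Schwarz inequality gives
\[
\Big|\int\psi^\top d\zeta\Big|\le\lim_t\|\psi\|_{L^2(\pi_t)}=\|\psi\|_{L^2(\pi)}.
\]
By the Riesz representation theorem, $\zeta(du)=v(z)\pi(du)$ for some $v\in L^2(\nu;\R^n)$.

\textit{Step 4) The field vanishes.} We use two standard facts. First, $G_{\nu_t}\to G_\nu$ uniformly. Second, products of weakly convergent measures of bounded total variation on compact spaces converge weakly, by the Stone--Weierstrass theorem. Put
\[
V(z,y)=v(z)^\top G_\nu((z,z),y),\qquad\overline V(y)=\int V(z,y)\,\nu(dz).
\]
The functions $e_t^{-1/2}a_t(y)=\int G_{\nu_t}(u,y)^\top\zeta_t(du)$ are equicontinuous and converge pointwise to $\overline V$. They therefore converge uniformly. For every continuous real function $\psi$ on $\cZ\times\cZ$, it follows that
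\begin{multline*}
e_t^{-1/2}\iint\psi(z,z')S_t(u,u')\,d\pi_t\,d\pi_t\\
\longrightarrow\iint\psi(z,z')\big[V(z,z')-\overline V(z')+V(z',z)-\overline V(z)\big]\,d\nu\,d\nu .
\end{multline*}
By \eqref{eq:small}, the limit is zero. So the bracket vanishes $\nu\otimes\nu$-almost everywhere.

Now $V(z,y)$ equals $v(z)^\top\nabla_1k(z,y)/k(z,y)$ minus a function of $z$. Hence, for some function $\alpha$ and almost all $(z,z')$,
\[
v(z)^\top\nabla_1k(z,z')+v(z')^\top\nabla_1k(z',z)=(\alpha(z)+\alpha(z'))\,k(z,z').
\]
If $\nu(v\ne0)>0$, then $J$ independent draws from $\nu$ violate (R2) with positive probability. Thus $v=0$ and $\zeta=0$.

\textit{Step 5) Contradiction.} We now have $\overline V=0$, so $\|a_t\|^2/e_t\to0$. Since $\zeta_t\otimes\zeta_t\to0$ weakly, also
\[
\frac{X_t}{e_t}=\iint\big(G_{\nu_t}(u,z')^\top\zeta_t(du)\big)\big(G_{\nu_t}(u',z)^\top\zeta_t(du')\big)\to0 .
\]
By \eqref{eq:Sexp} and \eqref{eq:Alow}, $\liminf_t\|S_t\|^2/e_t\ge2\sigma$. This contradicts \eqref{eq:small}.
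\end{IEEEproof}

To prove the theorem, let $\kappa=\max k/\min k$, with both extrema taken over $\cZ\times\cZ$. The density of $Q$ with respect to the product measure in \eqref{eq:Q} lies in $[\kappa^{-2},\kappa^2]$. The log-odds of $s$ lie in $[-2\log\kappa,2\log\kappa]$, where the logistic function is bi-Lipschitz. By Lemma~\ref{lem:identity} and \eqref{eq:logodds}, $\cL(F)-\cL_0$ is bounded above and below by positive multiples of $\cD(\pi_F)$, with constants depending only on $\kappa$.

Likewise, $\cE(F)$ is bounded above and below by positive multiples of $e(\pi_F)$, with constants depending only on $\kappa$ and $g$. Lemma~\ref{lem:growth} gives the lower bound in \eqref{eq:equiv}. The upper bound holds because $U$ is Lipschitz on $\cZ\times\cZ$.

For $F\in\cF$, we have $c\,\cE(\widehat F)\le\cL(F)-\cL_0+\epsilon\le C\cE(F)+\epsilon$, which proves \eqref{eq:oracle}. Finally, let $\overline m=\E[m\mid h]$, and let $F(h)$ be a Borel choice of a point of the compact set $\cM$ nearest to $\overline m$. Since $m\in\cM$,
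\[
\cE(F)={\rm mmse}+\E\|F(h)-\overline m\|^2\le2\,{\rm mmse}.
\]
This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sample}}
Let $W_F=[1-\widetilde s(F(\bm h))]^2-[1-s(\bm m)]^2$. By Lemma~\ref{lem:identity},
\[
d_F:=\E W_F=\E[\widetilde s(F(\bm h))-s(\bm m)]^2 .
\]
Also $|W_F|\le1$ and $\E W_F^2\le4d_F$. Let $\overline W_F$ be the sample mean, and put $\ell=\log(2|\cF|/\delta)$.

Bernstein's inequality \cite{boucheron} states that a mean of $T$ i.i.d.\ variables, with variance at most $\varsigma^2$ and deviations bounded by $b$, differs from its expectation by more than $\sqrt{2\varsigma^2\ell/T}+2b\ell/(3T)$ with probability at most $2e^{-\ell}$. Thus, with probability at least $1-\delta$, all $F\in\cF$ satisfy
\[
|\overline W_F-d_F|\le\sqrt{8d_F\ell/T}+\frac{4\ell}{3T}\le\frac{d_F}2+\frac{6\ell}T .
\]
The second term of $W_F$ does not depend on $F$, so $\overline W_{\widehat F}\le\overline W_F$. Hence $d_{\widehat F}\le3d_F+24\ell/T$.

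Put $e_F=\cL(F)-\cL_0$. Lemma~\ref{lem:identity} gives $e_F\le2d_F+2\tau^2$ and $d_F\le2e_F+2\tau^2$. Therefore
\[
e_{\widehat F}\le12e_F+14\tau^2+48\ell/T,
\]
and \eqref{eq:equiv} finishes the proof. \hfill$\blacksquare$

\section{Details of Remark~\ref{rem:marginal} and Example~\ref{ex:scene}}\label{app:example}
\textit{Centered monomials.} Suppose that they are not interpolating. Then some nontrivial linear combination $\Lambda$ of values and first derivatives at points $x_1,\ldots,x_l$ satisfies $\Lambda b=(\Lambda1)\int b\,d\mu$ for all polynomials $b$. Polynomials are interpolating, so $\Lambda1\ne0$. The choice $b(x)=\prod_i\|x-x_i\|^2$ gives $\Lambda b=0$. Hence $\int b\,d\mu=0$, which is impossible for an atomless $\mu$.

\textit{Products.} On $\R^n$, let $(b_i)$ list the products $\prod_{l=1}^n\phi_l(z_l)$ in which every $\phi_l$ is a monomial minus its mean on $[0,1]$. This sequence is also interpolating. To see this, fix a finite set and one of its points $x$. In each coordinate, choose a centered polynomial with value $1$ and slope $0$ at the coordinate of $x$, and with a double zero at every other coordinate value in the set. The product isolates the value at $x$. Giving one factor value $0$ and slope $1$ at $x$ instead isolates a partial derivative.

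\textit{The scene.} Let $R=2$, and let $z\in[0,1]^n$ be the patch of the first material, sampled on a $B\times B$ grid of unit spacing, with $n=B^2$. The second patch is $1-z$. Use the products above to draw
\[
\phi=\sum_{i\le j}\xi_{ij}\,b_i\odot b_j
\]
as in Theorem~\ref{thm:generic}, with coefficients so small that $|\phi|\le1/2$ on $[0,1]^{2n}$. The function $\phi$ is symmetric and has mean zero in each of its $2n$ scalar variables.

Fix one pair of adjacent windows, and put small discs around its $2n$ sample points. Partition the rest of the plane into cells of diameter less than one. Make the abundance constant on each disc and each cell. The cell values are independent and uniform on $[0,1]$. Independently of them, the disc values have joint density $1+\phi$.

Now sample a pair of windows with $p(\bm w)>0$. Its sample points fall in distinct pieces. If they miss a disc, then their values are independent and uniform, since integrating out one variable removes $\phi$.

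The only orientation-preserving isometries of a $B\times2B$ grid are the identity and the half turn. By compactness, for small enough discs, a pair that hits every disc reads their values in the original order or with the two windows exchanged. In both cases the density is $1+\phi$. This happens with some probability $\varepsilon>0$ that does not depend on $\phi$.

The pair law therefore has the form \eqref{eq:model}, with a uniform base measure and $k=1+\varepsilon\phi$. By Theorem~\ref{thm:generic}, it is rigid for almost every $\phi$. Equation \eqref{eq:turn} holds because all patches are read off one scene. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kanatsoulis} C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral super-resolution: A coupled tensor factorization approach,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{ding} M.~Ding, X.~Fu, T.-Z. Huang, J.~Wang, and X.-L. Zhao, ``Hyperspectral super-resolution via interpretable block-term tensor modeling,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~15, 2021.
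\bibitem{song} J.~Song, S.~Shrestha, and X.~Fu, ``Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability,'' arXiv:2603.21510, 2026.
\bibitem{shrestha24} S.~Shrestha and X.~Fu, ``Towards identifiable unsupervised domain translation: A diversified distribution matching approach,'' in \emph{Proc. ICLR}, 2024.
\bibitem{botvinick} J.~Botvinick-Greenhouse and Y.~Yang, ``On the unique recovery of transport maps and vector fields from finite measure-valued data,'' arXiv:2604.07671, 2026.
\bibitem{shrestha26} S.~Shrestha, S.~Timilsina, H.-S. Nguyen, and X.~Fu, ``Domain transfer becomes identifiable via a single alignment,'' arXiv:2605.17918, 2026.
\bibitem{syrota} S.~Syrota, A.~Lopez I Serrano, J.~Franck, and S.~Hauberg, ``Identifiable alignment of unpaired representations,'' arXiv:2611.11460, 2026.
\bibitem{liu} Y.~Liu, J.~Chen, and L.~Deng, ``Unsupervised sequence classification using sequential output statistics,'' in \emph{Proc. NeurIPS}, 2017.
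\bibitem{yang} Z.~Yang, J.~Barkoczi, R.~Schl\"uter, and H.~Ney, ``Sequence-level unsupervised training in speech recognition: A theoretical study,'' arXiv:2603.02285, 2026.
\bibitem{liang} K.-Y. Liang and J.~Qin, ``Regression analysis under non-standard situations: A pairwise pseudolikelihood approach,'' \emph{J. Roy. Statist. Soc. B}, vol.~62, 2000.
\bibitem{hyvarinen} A.~Hyv\"arinen and H.~Morioka, ``Nonlinear ICA of temporally dependent stationary sources,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{memoli} F.~M\'emoli, ``Gromov--Wasserstein distances and the metric approach to object matching,'' \emph{Found. Comput. Math.}, vol.~11, 2011.
\bibitem{goodfellow} I.~Goodfellow \emph{et al.}, ``Generative adversarial nets,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{sauer} T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Statist. Phys.}, vol.~65, 1991.
\bibitem{boucheron} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
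\end{thebibliography}
\end{document}
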